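# Arbitrarily Small Noise Can Place n − m Closed-Loop Poles of the Direct Data-Driven LQR Program When Control Is Cheap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite program (SDP) of De Persis and Tesi for the direct data-driven linear quadratic regulator (LQR) is exact on noise-free data. Zeng, Bako and Ozay showed that full-rank Gaussian noise of any size makes it return the zero gain. We ask what else it can return. For a controllable plant and an exciting experiment, the limit gains under vanishing noise are indexed by subspaces of the state space, and they can be far worse than zero. Suppose the plant has $n$ states and $m<n$ independent inputs, let $r=\min\{m,n-m\}$, and take at least $n+m+r$ samples. For any positive definite weights, arbitrarily small noise at $r$ instants can make the SDP return a damped deadbeat controller for any prescribed output $Cx$ with $CB=I$. For all sufficiently small input weights, such noise can place $n-m$ closed-loop poles exactly at prescribed nonzero, conjugate-symmetric locations. For stable single-input plants, with the input weight left free, we determine all attainable characteristic polynomials. The proofs use a fixed point argument on a Grassmannian.

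## I. Introduction

An LQR gain can be learned from a trajectory in two ways. The model-based approach fits a model by least squares and solves a Riccati equation, and small errors in the data cause small errors in its gain [1]. The direct approach of De Persis and Tesi [2] inserts the data into an SDP. The two agree on noise-free data, but Zeng, Bako and Ozay [3] showed that the SDP is discontinuous there. With isotropic Gaussian noise of any variance and enough samples, it returns the zero gain almost surely. The regularized SDP of [4], with a fixed regularization weight, has the same limit as the trajectory grows.

A zero gain is easy to recognize, and it does no harm to a stable plant. However, the argument of [3] needs noise that fills the whole state space. This excludes a disturbance entering through a few channels, a few corrupted samples, and a short record. We therefore ask: *which gains can the SDP return under arbitrarily small noise, and is zero the worst of them?*

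We first show that the limit gains form a family $K(\mathcal E)$ indexed by subspaces $\mathcal E\subseteq\mathbb R^n$. The LQR gain and the zero gain are its two extreme members (Theorem 1). The main results concern the members in between, for plants with $m<n$ independent inputs.

- For any weights, the noise can choose which output the controller regulates. For invertible $A$, we find exactly the noise ranks for which this holds (Theorem 2).
- For any state weight and sufficiently cheap control, the noise can assign $n-m$ nonzero closed-loop poles (Theorem 3).
- For a stable single-input plant, the noise and the input weight together can assign all $n$ poles, subject to one condition on their product (Theorem 4).
- Noise at a single instant can make the closed-loop spectral radius of order $1/\varepsilon$ when $R=\varepsilon^2I$ and $\varepsilon\to0$. This order is sharp (Theorem 5).

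Dörfler, Tesi and De Persis [5] showed that the SDP differs from least-squares design only through a null-space component of its decision variable. In predictive control, this component is known to act as an optimistic correction to the prediction [6], [7]. The reparameterization behind Theorem 1 is that idea, and we do not claim it as new. Our contribution is to determine which controllers result from it. Destabilizing perturbations have also been studied as attacks. Sasahara [8] searches for them numerically with a gradient method. Digge et al. [9] construct perturbations that shift the apparent spectrum, but theirs are not small. To our knowledge, pole assignment by vanishing noise has not been shown before.

The results concern exact solutions of the programs in [2], [4]. They do not apply to formulations such as [5] that reproduce the model-based gain.

Section II collects two tools, and Section III recalls the programs. Section IV identifies the limit gains, and Section V proves the assignment results. Section VI gives an example, and Section VII concludes.

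**Notation.** We write $\rho(\cdot)$ for the spectral radius, $\underline\sigma(\cdot)$ for the least singular value, $\dagger$ for the pseudoinverse, and $|x|_S^2=x^\top Sx$. A matrix is stable if its spectral radius is less than one. The characteristic polynomial of $A$ is $\chi_A(z)=\sum_{k=0}^n\alpha_kz^k$. The Grassmannian $\mathrm{Gr}(r,n)$ is the compact manifold of $r$-dimensional subspaces of $\mathbb R^n$. Its dimension is $r(n-r)$.

## II. Preliminaries

### A. Shorted matrices

**Definition 1** ([10]). For $S\succ0$ and a subspace $\mathcal E$, the shorted matrix $S/\mathcal E$ is the symmetric matrix defined by
$$x^\top(S/\mathcal E)x=\min_{e\in\mathcal E}|x+e|_S^2 .$$

If the columns of $E$ form a basis of $\mathcal E$, then
$$S/\mathcal E=S-SE(E^\top SE)^{-1}E^\top S. \tag{1}$$
Thus $0\preceq S/\mathcal E\preceq S$ and $\ker(S/\mathcal E)=\mathcal E$. The shorted matrix is monotone in $S$, and it is continuous in $(S,\mathcal E)$ when $\dim\mathcal E$ is fixed.

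### B. A fixed point lemma

**Lemma 1.** Let $m,N\ge1$ and $\min\{m,N\}\le r\le N$. Let $\mathbb D$ be a closed ball in $\mathbb R^k$, $k\ge0$, and let
$$g:\mathrm{Gr}(r,N)\times\mathbb D\to\mathbb R^{N\times m},\qquad f:\mathrm{Gr}(r,N)\times\mathbb D\to\mathbb D$$
be continuous. Then some $(\mathcal S,\tau)$ satisfies $\operatorname{im}g(\mathcal S,\tau)\subseteq\mathcal S$ and $f(\mathcal S,\tau)=\tau$.

The case $k=0$ is the fact underlying the center transversal theorem [11], [12]. The case $r=N$ is Brouwer's theorem. The Appendix proves the combined statement.

## III. Direct Data-Driven LQR

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m .$$
Throughout, $(A,B)$ is controllable and the weights satisfy $Q\succ0$ and $R\succ0$. Feedback is $u=-Kx$. If $P$ is the positive definite solution of the usual Riccati equation, the optimal gain is
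$$K_{\rm lqr}=(R+B^\top PB)^{-1}B^\top PA .$$

A trajectory of length $T$ gives the matrices $X_0=[x_0\cdots x_{T-1}]$, $X_1=[x_1\cdots x_T]$, $U_0=[u_0\cdots u_{T-1}]$ and $W_0=[w_0\cdots w_{T-1}]$. Put
$$Z=\begin{bmatrix}X_0\\U_0\end{bmatrix}.$$
We call the experiment $(x_0,U_0)$ *exciting* if $Z$ has full row rank when $W_0=0$.

After their slack variables are eliminated, the programs of [2], [4] read
$$
\begin{aligned}
\min_{Y\in\mathbb R^{T\times n}}\quad&\operatorname{tr}(Q\Sigma)+\operatorname{tr}(RU_0Y\Sigma^{-1}Y^\top U_0^\top)+\eta\operatorname{tr}(Y\Sigma^{-1}Y^\top)\\
\text{s.t.}\quad&\Sigma=X_0Y=\Sigma^\top,\qquad \begin{bmatrix}\Sigma-I&X_1Y\\Y^\top X_1^\top&\Sigma\end{bmatrix}\succeq0 .
\end{aligned}\tag{2}
$$
The returned gain is $K=-U_0Y\Sigma^{-1}$. As in [3], we denote it by $K_{\rm ce}$ for the certainty equivalent program ($\eta=0$) and by $K_{\rm rp}$ for the robustness-promoting program ($\eta>0$). Closed-loop poles always mean those of the true system, that is, the eigenvalues of $A-BK$.

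## IV. The Gains Returned under Noise

### A. Classification of the gains

For a subspace $\mathcal E\subseteq\mathbb R^n$, consider the equation
$$\Lambda=Q+A^\top\Pi A-A^\top\Pi B(R+B^\top\Pi B)^{-1}B^\top\Pi A,\qquad \Pi=\Lambda/\mathcal E. \tag{3}$$
This is the Riccati equation of the plant with an additional, cost-free input along $\mathcal E$. Lemma 2 below shows that it has a unique solution $\Lambda(\mathcal E)\succ0$. Define
$$K(\mathcal E)=(R+B^\top\Pi B)^{-1}B^\top\Pi A. \tag{4}$$
In particular, $K(\{0\})=K_{\rm lqr}$ and $K(\mathbb R^n)=0$.

**Theorem 1.**

(a) Let $Z$ have full row rank, and put $\mathcal E=W_0\ker Z$ and $[\hat A\ \hat B]=X_1Z^\dagger$. If $(\hat A,\hat B)$ is controllable, then $K_{\rm ce}$ is unique and is given by (3), (4) for $(\hat A,\hat B)$. If $\operatorname{im}W_0=\mathcal E$, then $K_{\rm ce}$ is unique and equals the gain $K(\mathcal E)$ of the true plant.

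(b) Fix an exciting experiment. The limit points of $K_{\rm ce}$ as $W_0\to0$ are exactly the gains $K(\mathcal E)$ with $\dim\mathcal E\le T-n-m$. Each is returned exactly for arbitrarily small noise that is nonzero at only $\dim\mathcal E$ instants.

(c) Let $A$ be invertible. Then $K(\mathcal E)=0$ if and only if $\operatorname{im}B\subseteq\mathcal E$. Moreover,
$$\inf_{\mathcal E\ne\{0\}}\|K(\mathcal E)-K_{\rm lqr}\|>0 .$$

The same gains arise from random noise.

**Corollary 1.** Let $u_t\sim\mathcal N(0,\sigma_u^2I)$ and $w_t=\sigma_wEd_t$, where $d_t\sim\mathcal N(0,I_r)$, $\sigma_u,\sigma_w>0$, and $E$ has full column rank and image $\mathcal E$. Assume that $x_0$ and all $u_t,d_t$ are mutually independent. Each of the following holds almost surely.

(a) If $T\ge n+m+r$, then $K_{\rm ce}=K(\mathcal E)$.

(b) If $\eta=\eta_T=o(T)$, then $K_{\rm rp}\to K(\mathcal E)$ as $T\to\infty$.

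(c) If $E=I_n$ and $T=n+m+k$ with $0\le k\le n$, then $K_{\rm ce}\to K(\mathcal S)$ as $\sigma_w\to0$, where $\mathcal S$ is uniformly distributed on $\mathrm{Gr}(k,n)$.

For $r=n$, parts (a) and (b) give the two main theorems of [3], with the sample requirement lowered from $(m+n)(n+1)+n$ to $2n+m$. For $0<r<n$, the gain can be nonzero and wrong, yet it is the same in every experiment and at every noise level. Repeating the experiment will not reveal the error.

**Remark 1.** The program with $\eta=0$ responds to the exact rank of the noise, but the regularized program does not. For $\eta>0$ and $X_0$ of full row rank, write $Y\Sigma^{-1}=X_0^\dagger+H\Gamma$, where $H$ is a basis of $\ker X_0$. When feasible, (2) is then an ordinary stabilizable LQR problem in $\Gamma$ with positive definite stage cost, so $K_{\rm rp}$ is continuous in the data. At a fixed large $T$, the gain in part (b) therefore stays near $K(\mathcal E)$ if a sufficiently small full-rank component is added to the noise.

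### B. Proofs of Theorem 1 and Corollary 1

Call $(K,V,\Sigma)$ *admissible* if $\operatorname{im}V\subseteq\mathcal E$, $\Sigma\succeq I$, and
$$\Sigma\succeq I+F\Sigma F^\top,\qquad F=A-BK+V .$$

**Lemma 2.** Equation (3) has a unique positive definite solution $\Lambda$, and $Q\preceq\Lambda\preceq P$. For fixed $\dim\mathcal E$, both $\Lambda$ and $K(\mathcal E)$ are continuous in $(A,B,R,\mathcal E)$. Every admissible triple satisfies
$$\operatorname{tr}\big((Q+K^\top RK)\Sigma\big)\ge\operatorname{tr}\Lambda+\|R^{1/2}(K-K(\mathcal E))\|_F^2, \tag{5}$$
and some admissible triple $(K(\mathcal E),V_*,\Sigma_*)$ attains the value $\operatorname{tr}\Lambda$.

*Proof.* For $S\succ0$, define $\mathcal T(S)$ by
$$x^\top\mathcal T(S)x=\min_{u\in\mathbb R^m,\ e\in\mathcal E}\ |x|_Q^2+|u|_R^2+|Ax+Bu+e|_S^2. \tag{6}$$
Minimizing first over $e$ shows that (3) is the equation $\Lambda=\mathcal T(\Lambda)$. The map $\mathcal T$ is continuous and monotone, with $\mathcal T(Q)\succeq Q$ and $\mathcal T(P)\preceq P$. Its iterates from $Q$ therefore increase to a fixed point between $Q$ and $P$.

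Let $\Lambda\succ0$ be any fixed point. The quadratic in (6) is strictly convex in $(u,e)$. Its minimizer has the form $(-K_*x,V_*x)$, with $K_*$ given by (4). Put $F_*=A-BK_*+V_*$. Expanding about the minimizer gives
$$Q+K^\top RK+F^\top\Lambda F=\Lambda+D, \tag{7}$$
where
$$D=(K-K_*)^\top R(K-K_*)+(F-F_*)^\top\Lambda(F-F_*).$$
At $(K_*,V_*)$, (7) is a Lyapunov equation, which shows that $F_*$ is stable. For an admissible triple, (7) yields
$$\operatorname{tr}\big((Q+K^\top RK)\Sigma\big)=\operatorname{tr}\big(\Lambda(\Sigma-F\Sigma F^\top)\big)+\operatorname{tr}(D\Sigma)\ge\operatorname{tr}\Lambda+\operatorname{tr}D .$$
This proves (5). The value $\operatorname{tr}\Lambda$ is attained with the solution of $\Sigma_*=I+F_*\Sigma_*F_*^\top$.

Thus $(K_*,F_*)$ is the unique optimal pair of a problem that does not involve $\Lambda$. The Lyapunov equation then determines $\Lambda$, which proves uniqueness.

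Finally, $P$ is locally bounded in $(A,B,R)$ by the cost matrix of a fixed stabilizing gain. Along a convergent sequence of parameters, the solutions are therefore bounded. Each of their limit points dominates $Q$ and solves the limiting equation, so uniqueness gives continuity. ∎

*Proof of Theorem 1.* (a) Put $F=X_1Y\Sigma^{-1}$. By a Schur complement, the matrix inequality in (2) says that $\Sigma\succeq I$ and $\Sigma\succeq I+F\Sigma F^\top$. For $\eta=0$, the objective is $\operatorname{tr}((Q+K^\top RK)\Sigma)$. The matrices $Y$ that give a specified pair $(K,\Sigma)$ are
$$Y=Z^\dagger\begin{bmatrix}I\\-K\end{bmatrix}\Sigma+Y',\qquad ZY'=0 .$$
Hence $F=\hat A-\hat BK+V$, where $V=X_1Y'\Sigma^{-1}$ ranges over all matrices with image in $X_1\ker Z=\mathcal E$. Lemma 2 for $(\hat A,\hat B)$ gives the first claim.

If $\operatorname{im}W_0=\mathcal E$, then $[\hat A\ \hat B]-[A\ B]=W_0Z^\dagger$ has image in $\mathcal E$, and its contribution can be absorbed into $V$. Lemma 2 for $(A,B)$ gives the second claim.

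(b) As $W_0\to0$, the matrix $Z$ converges to a matrix of full row rank, so $(\hat A,\hat B)\to(A,B)$. The subspaces $W_0\ker Z$ have dimension at most $T-n-m$. Along a subsequence they have constant dimension and converge. Part (a) and Lemma 2 show that every limit point has the stated form.

Conversely, let $r=\dim\mathcal E\le T-n-m$. Choose $n+m$ instants at which the columns of the noise-free $Z$ are independent, and choose $r$ other instants. At these $r$ instants, let the noise vectors be $\delta$ times a basis of $\mathcal E$. Set the noise to zero elsewhere. For small $\delta\neq0$, the chosen $n+m$ columns remain independent, so vectors in $\ker Z$ take arbitrary values at the $r$ noisy instants. Hence $W_0\ker Z=\operatorname{im}W_0=\mathcal E$, and (a) applies.

(c) By (4), $K(\mathcal E)=0$ if and only if $\Pi B=0$, that is, $\operatorname{im}B\subseteq\mathcal E$.

Now suppose that $K(\mathcal E)=K_{\rm lqr}=:K$. Put $\Delta=P-\Pi\succeq0$ and
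$$L=A-BK=(I+BR^{-1}B^\top P)^{-1}A .$$
The two gain formulas give $B^\top\Pi L=RK=B^\top PL$. Since $L$ is invertible, $\Delta B=0$. Subtracting $\Lambda=Q+K^\top RK+L^\top\Pi L$ from $P=Q+K^\top RK+L^\top PL$ gives
$$\Delta=(\Lambda-\Pi)+L^\top\Delta L .$$
Both terms are positive semidefinite, so $\ker\Delta$ is $L$-invariant. It contains $\operatorname{im}B$, and controllability forces $\Delta=0$. Then $\Pi\succ0$ and $\mathcal E=\{0\}$. The uniform gap follows from continuity and compactness of the Grassmannians. ∎

*Proof of Corollary 1.* Let $D_0=[d_0\cdots d_{T-1}]$ and $\bar Z=[Z^\top\ D_0^\top]^\top$.

(a) By Lemma 4 in the Appendix, $\bar Z$ has full row rank almost surely. Then $D_0\ker Z=\mathbb R^r$, so $W_0\ker Z=\operatorname{im}W_0=\mathcal E$. Apply Theorem 1(a).

(b) Write $V_*=\sigma_wE\Gamma_*$. The matrix
$$Y=\bar Z^\dagger\begin{bmatrix}I\\-K(\mathcal E)\\\Gamma_*\end{bmatrix}\Sigma_*$$
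is feasible for (2), with objective value $\operatorname{tr}\Lambda+O(\eta_T/\underline\sigma(\bar Z)^2)$. For $\eta>0$ the sublevel sets of (2) are compact, so an optimizer exists. It defines an admissible triple, as in the proof of Theorem 1(a). Inequality (5) and Lemma 4 give $\|K_{\rm rp}-K(\mathcal E)\|_F^2=O(\eta_T/T)$ almost surely.

(c) As $\sigma_w\to0$, $Z$ converges to the noise-free matrix $Z^\circ$. By Lemma 4 with $r=0$, this matrix has full row rank almost surely, so $(\hat A,\hat B)\to(A,B)$. It is also independent of $D_0$. In an orthonormal basis, the restriction of $D_0$ to $\ker Z^\circ$ is therefore a standard Gaussian $n\times k$ matrix. Its image $\mathcal S$ is uniform on $\mathrm{Gr}(k,n)$, and $W_0\ker Z=D_0\ker Z\to\mathcal S$. Theorem 1(a) and Lemma 2 complete the proof. ∎

## V. Pole Assignment by Noise

### A. Main results

In this section, $\operatorname{rank}B=m<n$ unless stated otherwise. By Theorem 1(b), every gain $K(\mathcal E)$ with $\dim\mathcal E=r$ is produced by arbitrarily small noise at $r$ instants, in any exciting experiment with $T\ge n+m+r$. The relevant ranks are
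$$\min\{m,n-m\}\le r\le n-m. \tag{8}$$

If $CB=I$, the feedback $u=-CAx$ drives the output $Cx$ to zero in one step, whether or not that output is minimum phase. The noise can select a damped version of any such controller.

**Theorem 2.** Let $Q,R\succ0$ be arbitrary, and let $r$ satisfy (8). For every $C\in\mathbb R^{m\times n}$ with $CB=I$, there is an $r$-dimensional subspace $\mathcal E\subseteq\ker C$ such that
$$K(\mathcal E)=\big(I+C\Lambda(\mathcal E)^{-1}C^\top R\big)^{-1}CA. \tag{9}$$
If $A$ is invertible, the range (8) is sharp. For any other $r$ and almost every $C$ with $CB=I$, no gain $K(\mathcal E)$ with $\dim\mathcal E=r$ has the same row space as $CA$.

For one input and invertible $A$, the directions of the nonzero gains produced by one noisy sample thus fill the open half-space $\{K:KA^{-1}B>0\}$. By (4), no other direction can occur.

**Theorem 3.** Fix $Q\succ0$, a rank $r$ satisfying (8), and a real monic polynomial $\psi$ of degree $n-m$ with $\psi(0)\ne0$. There is $\kappa=\kappa(A,B,Q,\psi)>0$ such that, whenever $0\prec R\preceq\kappa I$, some $\mathcal E\in\mathrm{Gr}(r,n)$ satisfies
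$$\psi(z)\ \text{ divides }\ \det\big(zI-A+BK(\mathcal E)\big).$$
These subspaces can be chosen so that the other $m$ poles tend to zero as $R\to0$.

For one input, letting $R$ vary also controls the last pole.

**Theorem 4.** Let $m=1$, and fix $Q\succ0$ and $1\le r\le n-1$. Call a polynomial *attainable* if it equals $\det(zI-A+BK(\mathcal E))$ for some $R>0$ and $\mathcal E\in\mathrm{Gr}(r,n)$. Then $\chi_A$ is attainable, and every other attainable polynomial has the form
$$\theta\chi_A(z)+(1-\theta)z\varphi(z), \tag{10}$$
with $0<\theta<1$ and $\varphi$ real and monic of degree $n-1$. Conversely, (10) is attainable if $A$ is stable or if $\varphi$ is coprime with $\chi_A$.

In particular, for stable $A$, a real monic $\chi\ne\chi_A$ of degree $n$ is attainable if and only if $\chi(0)=\theta\chi_A(0)$ for some $\theta\in(0,1)$.

Without noise, varying $R$ traces a one-parameter family of stable polynomials. For a stable plant with one noisy sample, only a condition on the product of the poles survives.

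With several inputs, Theorem 3 may use several noisy samples. One is always enough to destabilize the plant when control is cheap.

**Theorem 5.** Fix $Q\succ0$ and let $R=\varepsilon^2I$. There are $c_1,c_2>0$ such that, for all sufficiently small $\varepsilon>0$,
$$\frac{c_1}{\varepsilon}\le\max_{\dim\mathcal E=1}\rho\big(A-BK(\mathcal E)\big)\le\max_{\mathcal E}\rho\big(A-BK(\mathcal E)\big)\le\frac{c_2}{\varepsilon}.$$
If instead $B$ is square and invertible, then $\rho(A-BK(\mathcal E))\le\|B^{-1}AB\|_2$ for all $\varepsilon$ and $\mathcal E$.

### B. Proofs of Theorems 2–5

We first reduce (9) to an inclusion of subspaces.

**Lemma 3.** Let $CB=I$ and $\mathcal E\subseteq\ker C$. With $\Lambda=\Lambda(\mathcal E)$, put
$$\beta=(C\Lambda^{-1}C^\top)^{-1},\qquad M=B-\Lambda^{-1}C^\top\beta .$$
Then $CM=0$. If $\operatorname{im}M\subseteq\mathcal E$, then (9) holds.

*Proof.* The identity $CM=0$ is immediate. If $\operatorname{im}M\subseteq\mathcal E$, then $\Pi M=0$. Using (1) and $CE=0$, we obtain
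$$\Pi B=\Pi\Lambda^{-1}C^\top\beta=C^\top\beta .$$
Hence $B^\top\Pi B=\beta$, and (4) becomes $(R+\beta)^{-1}\beta CA=(I+\beta^{-1}R)^{-1}CA$. ∎

The matrix $M$ depends on $\mathcal E$ through the Riccati equation, so we cannot simply choose $\mathcal E$ to contain its columns. Lemma 1 resolves this circularity.

*Proof of Theorem 2.* Put $N=n-m$, and let the columns of $J\in\mathbb R^{n\times N}$ be a basis of $\ker C$. For $\mathcal S\in\mathrm{Gr}(r,N)$, take $\mathcal E=J\mathcal S$ in Lemma 3. Since $CM=0$, we can write $M=Jg(\mathcal S)$, and $g$ is continuous by Lemma 2. Lemma 1 with $k=0$ gives $\mathcal S$ with $\operatorname{im}g(\mathcal S)\subseteq\mathcal S$. Then $\operatorname{im}M\subseteq\mathcal E$, which proves (9).

For sharpness, let $A$ be invertible, so that $CA$ has rank $m$. If $r>n-m$, then $\operatorname{rank}K(\mathcal E)\le\operatorname{rank}\Pi=n-r<m$.

Now let $r<\min\{m,n-m\}$. A gain $K$ with the row space of $CA$ determines $C$ through
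$$C=(KA^{-1}B)^{-1}KA^{-1}.$$
The map $\mathcal E\mapsto K(\mathcal E)$ is semialgebraic, by (1), (3) and (4). The matrices $C$ obtained in this way therefore form a semialgebraic set of dimension at most $r(n-r)$. This is less than $m(n-m)$, the dimension of the affine space $\{C:CB=I\}$. ∎

*Proof of Theorem 3.* We construct a family of outputs with all possible zeros, and then select the output and the noise subspace together.

**Step 1: A family of outputs.** Problem (6) is covariant under changes of state coordinates, so we may assume $B=[0\ \ I_m]^\top$. Put $N=n-m$, and write the first $N$ rows of $A$ as $[A_{11}\ A_{12}]$. For $G\in\mathbb R^{m\times N}$, set
$$C=[G\ \ I_m],\qquad J=\begin{bmatrix}I_N\\-G\end{bmatrix}.$$
Then $CB=I$, $\ker C=\operatorname{im}J$, and $A-BCA=J[A_{11}\ A_{12}]$. Consequently,
$$\det(zI-A+BCA)=z^m\det(zI-A_{11}+A_{12}G). \tag{11}$$
This is the usual regular form from sliding mode design.

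The pair $(A_{11},A_{12})$ is controllable by the Hautus test. By Heymann's lemma [13], there are a matrix $G_0$ and a vector $v$ such that the single-input pair $(A_{11}-A_{12}G_0,\,A_{12}v)$ is controllable. Single-input pole placement then gives an affine map $\tau\mapsto G(\tau)$, defined on real polynomials of degree less than $N$, for which (11) equals $z^m(\psi+\tau)$. Write $C(\tau)$ and $J(\tau)$ accordingly. Let $\mathbb D$ be the Euclidean unit ball in the coefficients of $\tau$.

**Step 2: A uniform approximation.** For $(\mathcal S,\tau)\in\mathrm{Gr}(r,N)\times\mathbb D$, put $\mathcal E=J(\tau)\mathcal S$. Let $\tilde K(\mathcal S,\tau)$ be the right-hand side of (9) with $C=C(\tau)$. Since $\Lambda(\mathcal E)^{-1}\preceq Q^{-1}$, we have $\tilde K=C(\tau)A+O(\|R\|)$ uniformly in $(\mathcal S,\tau)$. Therefore
$$\det(zI-A+B\tilde K)=z^m(\psi+\tau)+\omega(\mathcal S,\tau), \tag{12}$$
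where the polynomial $\omega$ has degree less than $n$, depends continuously on $(\mathcal S,\tau)$, and is uniformly $O(\|R\|)$.

**Step 3: The fixed point.** Since $\psi(0)\ne0$, multiplication by $z^m$ is invertible modulo $\psi$. Let $f(\mathcal S,\tau)$ be the unique polynomial of degree less than $N$ with
$$z^mf+\omega\equiv0\pmod\psi .$$
It depends linearly on $\omega$. Hence $f$ maps into $\mathbb D$ whenever $\|R\|$ is at most some $\kappa>0$.

Define $g$ by $M=J(\tau)g(\mathcal S,\tau)$, with $M$ from Lemma 3. Lemma 1 gives $(\mathcal S,\tau)$ with $\operatorname{im}g\subseteq\mathcal S$ and $f=\tau$. The first condition implies $K(\mathcal E)=\tilde K$. The second makes (12) divisible by $\psi$. Finally, $\tau=f=O(\|R\|)$, so (12) tends to $z^m\psi$ as $R\to0$. ∎

*Proof of Theorem 4.* By controllability, the map $C\mapsto\varphi(z)=C\operatorname{adj}(zI-A)B$ is a bijection from $\{C:CB=1\}$ onto the real monic polynomials of degree $n-1$. Since $CA(zI-A)^{-1}B=zC(zI-A)^{-1}B-1$, the matrix determinant lemma gives
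$$\det\big(zI-A+(1-\theta)BCA\big)=\theta\chi_A(z)+(1-\theta)z\varphi(z). \tag{13}$$

**Step 1: Necessity.** Put $s=B^\top\Pi B$. If $s=0$, which happens exactly when $B\in\mathcal E$, then $K(\mathcal E)=0$ and the polynomial is $\chi_A$. Otherwise $K(\mathcal E)=(1-\theta)CA$ with $C=B^\top\Pi/s$ and $\theta=R/(R+s)$. Now (13) gives (10).

**Step 2: Bounds independent of $R$.** For the converse, fix $\theta$ and $\varphi$, and let $C$ correspond to $\varphi$. We claim that
$$\beta(\mathcal E,R)=(C\Lambda^{-1}C^\top)^{-1}=\min\{|x|_\Lambda^2:Cx=1\}$$
lies between two positive constants, uniformly over $R>0$ and $\mathcal E\neq\{0\}$. The lower bound follows from $\Lambda\succeq Q$. If $A$ is stable, the upper bound follows from
$$\Lambda\preceq P\preceq\sum_{j\ge0}(A^j)^\top QA^j .$$

If $\varphi$ and $\chi_A$ are coprime, then $(C,A)$ is observable. For a unit vector $e\in\mathcal E$, set
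$$\xi_0=e,\qquad \xi_{j+1}=A\xi_j+\alpha_{n-1-j}\,e\quad(0\le j<n).$$
The Cayley–Hamilton theorem gives $\xi_n=0$. Taking $u=0$ in (6) gives
$$|\xi_j|_\Lambda^2\le|\xi_j|_Q^2+|\xi_{j+1}|_\Lambda^2 .$$
Hence $|\xi_j|_\Lambda^2\le a_1$ for all $j$, where $a_1$ depends only on $A$ and $Q$.

The vectors $\xi_0,\dots,\xi_{n-1}$ span the same space as $e,Ae,\dots,A^{n-1}e$. By observability and compactness of the unit sphere, $\max_j|C\xi_j|\ge a_2>0$ uniformly in $e$. Thus $\beta\le a_1/a_2^2$, proving the claim.

**Step 3: The fixed point.** Let $J$ be a basis matrix of $\ker C$. By Step 2, the continuous function
$$f(\mathcal S,R)=\frac{\theta}{1-\theta}\,\beta(J\mathcal S,R)$$
takes all its values in a compact interval $\mathbb D\subset(0,\infty)$. Define $g$ by $M=Jg(\mathcal S,R)$, and apply Lemma 1 on $\mathrm{Gr}(r,n-1)\times\mathbb D$. At the resulting point, $R/\beta=\theta/(1-\theta)$, and Lemma 3 gives $K(\mathcal E)=(1-\theta)CA$. By (13), the polynomial (10) is attained.

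For the last assertion, a real monic $\chi$ of degree $n$ has the form (10) exactly when $z$ divides $\chi-\theta\chi_A$ for some $\theta\in(0,1)$. ∎

*Proof of Theorem 5.* Write $K=K(\mathcal E)$. For $\varepsilon\le1$, we have $\varepsilon^2K^\top K\preceq\Lambda\preceq P_1$, where $P_1$ is the usual Riccati solution for $R=I$. Hence $\Pi$ and $\varepsilon K$ are bounded uniformly in $\mathcal E$ and $\varepsilon$. This proves the upper bound.

By controllability, the proper subspace $\operatorname{im}B$ is not $A$-invariant. After an orthogonal change of input coordinates, we can write $B=[b\ B_2]$ with $Ab\notin\operatorname{im}B$. Take
$$\mathcal E=\operatorname{span}\{b-\varepsilon Ab\}.$$
Let $k_1$ be the first row of $K$, and let $K_2$ contain the other rows. For $m=1$, omit $B_2$ and $K_2$ below.

The input $u=-Kx$ minimizes $\varepsilon^2|u|^2+|Ax+Bu|_\Pi^2$. Define $\Pi'$ by
$$|x|_{\Pi'}^2=\min_{u_2}\ \varepsilon^2|u_2|^2+|x+B_2u_2|_\Pi^2 .$$
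Eliminating $u_2$ gives
$$k_1=\frac{b^\top\Pi'A}{\varepsilon^2+b^\top\Pi'b},\qquad K_2=(\varepsilon^2I+B_2^\top\Pi B_2)^{-1}B_2^\top\Pi(A-bk_1).$$
Since $0\preceq\Pi'\preceq\Pi$, we have $\Pi'b=\varepsilon\Pi'Ab$. With $s=|Ab|_{\Pi'}^2$, it follows that
$$k_1b=\frac{s}{\varepsilon(1+s)} .$$
The number $s$ is at least the squared $Q$-distance from $Ab$ to $\mathcal E+\operatorname{im}B_2$. As $\varepsilon\to0$, that subspace converges to $\operatorname{im}B$. Hence $s$ is bounded away from zero, and $k_1b\ge c/\varepsilon$ for some $c>0$.

Next, $\Pi bk_1=\Pi Ab\,(\varepsilon k_1)$ is bounded. Also,
$$B_2^\top\Pi B_2\succeq B_2^\top(Q/\mathcal E)B_2\ \longrightarrow\ B_2^\top\big(Q/\operatorname{span}\{b\}\big)B_2\succ0 .$$
Thus $K_2$ is bounded, and $\operatorname{tr}(A-BK)=-k_1b+O(1)$. The lower bound follows from $\rho(A-BK)\ge|\operatorname{tr}(A-BK)|/n$.

Finally, if $B$ is invertible, then
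$$B^{-1}(A-BK)B=\varepsilon^2(\varepsilon^2I+B^\top\Pi B)^{-1}B^{-1}AB,$$
whose norm is at most $\|B^{-1}AB\|_2$. ∎

## VI. An Example

Consider the delay line
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=I,\qquad R=0.01 .$$
Here $P=\operatorname{diag}(1,2)$ and $K_{\rm lqr}=0$. Let $C=[c\ \ 1]$ and $\mathcal E=\ker C=\operatorname{span}\{(1,-c)^\top\}$. Lemma 3 and the bounds $I\preceq\Lambda\preceq P$ give
$$K(\mathcal E)=[0\ \ \gamma c],\qquad 1+0.01\big(c^2+\tfrac12\big)\le\gamma^{-1}\le1+0.01(c^2+1). \tag{14}$$
The closed-loop poles are $0$ and $-\gamma c$.

### A. One corrupted sample

Apply the inputs $1,0,0,0$ from $x_0=0$. The next four states are $(0,1)^\top$, $(1,0)^\top$, $0$ and $0$. Change only the last one, to $\delta(1,-5)^\top$. Least squares still recovers $(A,B)$ exactly.

By Theorem 1(a) and (14) with $c=5$, for every $\delta\neq0$ the SDP returns a gain with a closed-loop pole between $-3.99$ and $-3.96$. In this example zero is the correct gain, and the noise replaces it with a destabilizing one.

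### B. Random noise

By (14), the closed loop is unstable whenever $1.03\le|c|\le98$. For a uniformly distributed line $\mathcal E$, the parameter $c$ is standard Cauchy, so this event has probability
$$\frac2\pi(\arctan98-\arctan1.03)>0.48 .$$
Thus more than 48% of all noise directions are destabilizing. By Corollary 1(c), isotropic Gaussian noise with Gaussian inputs and $T=4$ also yields an unstable closed loop with probability above $0.48$, for all sufficiently small $\sigma_w>0$.

## VII. Conclusion and Future Work

The zero gain found in [3] is one extreme of a family of gains indexed by noise subspaces. For plants with fewer inputs than states, the intermediate members can regulate any output $Cx$ with $CB=I$ and, under cheap control, realize any $n-m$ prescribed nonzero, conjugate-symmetric poles. Under low-rank Gaussian noise, regularization with weight $o(T)$ converges to the same gains. A nonzero, reproducible answer from nearly noise-free data is therefore no evidence that the SDP has found a stabilizing controller.

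Theorems 2–4 are existence results, and we have not given an efficient method for computing the subspaces. We also leave open the least noise rank needed for pole assignment with several inputs. Theorem 2 settles the rank needed to assign the row space of the gain, but assigning only the poles may require less.

## Appendix

*Proof of Lemma 1.* We use the following standard fact from mod 2 intersection theory [14, Ch. 5]. Consider a real vector bundle whose rank equals the dimension of its base, and a continuous homotopy of sections whose zeros all lie in one compact set. If the initial section is smooth and has an odd number of zeros, all nondegenerate, then the final section has a zero.

The case $r=N$ is Brouwer's theorem, so assume $m\le r<N$. Restrict to subspaces of the form $\mathcal S'\times\mathbb R^{r-m}$, and discard the last $r-m$ rows of $g$. This reduces the problem to $r=m<N$.

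Translate $\mathbb D$ so that its center is the origin, and extend $f$ and $g$ to all $\tau\in\mathbb R^k$ by radial retraction onto $\mathbb D$. Over $\mathrm{Gr}(m,N)\times\mathbb R^k$, consider the bundle with fiber $(\mathcal S^\perp)^m\times\mathbb R^k$. Its rank is $m(N-m)+k$, the dimension of the base. Let $\pi_{\mathcal S}$ be the orthogonal projection onto $\mathcal S^\perp$, put $g_0=[I_m\ 0]^\top$, and define
$$s_t(\mathcal S,\tau)=\big(\pi_{\mathcal S}(tg+(1-t)g_0),\ \tau-tf\big),\qquad0\le t\le1 .$$
All zeros lie in the compact set $\mathrm{Gr}(m,N)\times\mathbb D$.

The section $s_0$ has the single zero $(\operatorname{im}g_0,0)$. Near it, use the chart $\mathcal S=\operatorname{im}[I\ \ H^\top]^\top$, and trivialize $\mathcal S^\perp$ by $y\mapsto[-H\ \ I]y$. In these coordinates $s_0(H,\tau)=(-H,\tau)$, so the zero is nondegenerate. Hence $s_1$ has a zero, which is the required point. ∎

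The last lemma adapts the experiment design argument of [15] and the quantitative excitation bound of [16]. We include a proof for completeness.

**Lemma 4.** In the setting of Corollary 1, with $r=0$ allowed, $\bar Z$ has full row rank almost surely for $T\ge n+m+r$. Moreover, $\liminf_{T\to\infty}\underline\sigma(\bar Z)^2/T>0$ almost surely.

*Proof.* Put $v_t=(u_t,d_t)$ and $\bar B=[B\ \ \sigma_wE]$. Then $x_{t+1}=Ax_t+\bar Bv_t$, the pair $(A,\bar B)$ is controllable, and the columns of $\bar Z$ are $(x_t,v_t)$.

Fix $x_0$. Suppose the first $t<n+m+r$ columns are independent, with span $\mathcal Z$. If $(x_t,v)\in\mathcal Z$ for every $v$, then $\mathcal Z=\mathcal X\times\mathbb R^{m+r}$, where $\mathcal X=\operatorname{span}\{x_0,\dots,x_{t-1}\}$ contains $x_t$. It follows that
$$[A\ \bar B]\mathcal Z=\operatorname{span}\{x_1,\dots,x_t\}\subseteq\mathcal X .$$
Controllability then gives $\mathcal X=\mathbb R^n$, contradicting $\dim\mathcal Z=t$. So some choice of $v_t$ keeps the columns independent. By induction, the determinant of the first $n+m+r$ columns is a nonzero polynomial in the $v_t$. It is therefore nonzero almost surely.

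For the second claim, let $(\xi,\zeta)$ be a row vector and put $y_t=\xi x_t+\zeta v_t$. By the Cayley–Hamilton theorem, for $0\le t<T-n$,
$$\sum_{k=0}^n\alpha_ky_{t+k}=\sum_{j=0}^nh_jv_{t+j},\qquad h_j=\alpha_j\zeta+\xi\sum_{k>j}\alpha_kA^{k-1-j}\bar B .$$
The linear map $(\xi,\zeta)\mapsto h=(h_0,\dots,h_n)$ is injective. Indeed, $h=0$ gives successively $\zeta=0$, $\xi\bar B=0,\dots,\xi A^{n-1}\bar B=0$, and hence $\xi=0$.

Let $\mathcal H$ be the Hankel matrix of depth $n+1$ formed from $v_0,\dots,v_{T-1}$. The triangle inequality gives
$$\Big(\sum_k|\alpha_k|\Big)\,\|(\xi,\zeta)\bar Z\|\ge\|h\mathcal H\| .$$
By the strong law of large numbers, $\mathcal H\mathcal H^\top/T$ converges almost surely to a positive definite matrix. Together with injectivity, this proves the claim. ∎
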